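\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\real}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathbb{E}_{\mathcal{E}}}
\newcommand{\Ph}{\bm{\Phi}}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Regret Analysis of Follow The Approximate Sparse Leader by Conditioning on Failure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Follow-The-Approximate-Sparse-Leader is a policy of Mukhopadhyay and Mukherjee for \textit{online sparse linear approximation}. In this letter, we give a short proof of their high-probability regret bound. We condition on the event that the bound fails and estimate the mean of the regret on that event. Means add regardless of dependence, so the prediction error can be treated one round at a time and no union bound is needed. The proof covers the agile and lazy versions of the policy together. It yields the original bound with all its constants, and it removes a factor of the number of measurements from the logarithmic term.
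\end{abstract}
\begin{IEEEkeywords}
Sparse Approximation, Static Regret, Follow-The-Leader, Change of Measure.
\end{IEEEkeywords}

\section{Introduction}
In sparse linear approximation, a vector $\bm y\in\real^M$ is to be fitted by $K$ columns of a known matrix $\Ph\in\real^{M\times N}$. Greedy methods such as IHT~\cite{iht} and HTP~\cite{htp} do this efficiently when $\Ph$ has the restricted isometry property (RIP). In \textit{online sparse linear approximation (OSLA)}, the vectors come one at a time, and each fit must be announced before its target is seen. Mukhopadhyay and Mukherjee~\cite{mm} proposed to run a greedy method on the average of the past targets, a policy they call Follow The Approximate Sparse Leader (\texttt{FTASL}). Their main result~\cite[Theorem~1]{mm} is a data-dependent high-probability bound on its static regret.

Neighboring problems have a larger literature. The paper~\cite{fosson} studies the dynamic regret of sparse time-varying optimization. The works~\cite{foster,kale,li,cao} treat online sparse linear regression, where responses are scalar and few features can be observed, and~\cite{yang} analyzes online hard thresholding for generalized sparse regression. For the regret bound of \texttt{FTASL}, the only proof we know is that of~\cite{mm}. It splits the regret into three terms, proves a tail bound for each, and takes union bounds. The hardest term uses a martingale inequality from~\cite{zhang} and a tail bound for a sum of dependent squared noise averages. The latter is obtained by writing the sum, through Kronecker products, as a quadratic form in the whole noise sequence.

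This letter makes the following contributions:
\begin{itemize}
\item\textbf{A shorter analysis}: We replace the separate tail bounds by one computation of a conditional mean. The dependence between the noise averages then plays no role, and the hardest term reduces to a harmonic sum. The probabilistic tools are Jensen's inequality and the Gaussian and $\chi^2$ moment generating functions.
\item\textbf{A sharper bound}: The same argument replaces the coefficient $2M$ of the logarithmic term in~\cite{mm} by $8$. This gives the original theorem whenever $M\ge4$, and so whenever $K\ge2$. For $K=1$ and $M\in\{2,3\}$, a supplementary calculation lowers $8$ to $2M$.
\end{itemize}

The conditioning device is classical. It underlies Marton's approach to concentration~\cite{marton,blm}, and in risk theory it is the statement that conditional value-at-risk lies between the quantile and the entropic value-at-risk~\cite{evar}. See~\cite{louart} for the use of conditional value-at-risk in place of union bounds. From~\cite{mm} we keep the comparison with running means and the use of the Be-The-Leader argument of~\cite{kalai}. No result of~\cite{mm} is assumed.

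\textit{Organization of paper:} Section~\ref{sec:policy} recalls the problem and the policy, Section~\ref{sec:analysis} proves the regret bound, and Section~\ref{sec:conclude} concludes. Appendix~\ref{app:main} proves the lemma on conditional means, and Appendix~\ref{app:small} adjusts its constant for $M\in\{2,3\}$.

\textit{Preliminaries and Notations:} We write $\norm{\cdot}$ for the Euclidean norm. A vector is $K$-sparse if it has at most $K$ non-zero entries. For $s\le N$, the restricted isometry constant $\delta_s$ is the least number such that $\big|\norm{\Ph\bm v}^2-\norm{\bm v}^2\big|\le\delta_s\norm{\bm v}^2$ for all $s$-sparse $\bm v$. The RIP of order $s$ means that $\delta_s<1$. For $\delta\in(0,1)$, put
\[
\rho=1+\delta_K,\qquad \ell=\ln(1/\delta),\qquad b(\delta)=M+2\sqrt{M\ell}+2\ell,
\]
and note that
\begin{equation}\label{eq:shift}
b(\delta/3)\ge b(\delta)+2\ln3>b(\delta)+2.
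\end{equation}

\section{The Online Policy for OSLA}\label{sec:policy}
\subsection{Problem formulation}
In round $t$, the learner chooses a $K$-sparse $\bm x_t\in\real^N$ and then observes $\bm y_t\in\real^M$. The static regret after $T$ rounds is
\[
R_T=\frac12\sum_{t=1}^T\norm{\bm y_t-\Ph\bm x_t}^2-\mathrm{OPT},\qquad
\mathrm{OPT}=\min_{\bm x\ K\text{-sparse}}\ \frac12\sum_{t=1}^T\norm{\bm y_t-\Ph\bm x}^2 .
\]

\subsection{The algorithm}
Let $\texttt{ALG}(\bm b,\tau)$ be the $K$-sparse output of $\tau$ iterations of a recovery algorithm on the input $\bm b$. Put $\bm b_0=\bm0$, $\bm b_n=\frac1n\sum_{s\le n}\bm y_s$ and $\tau_n=\lceil\ln(n+1)\rceil$. The policy of~\cite{mm} plays
\[
\bm x_t=\texttt{ALG}(\bm b_{n_t},\tau_{n_t}),\qquad
n_t=\begin{cases}t-1,&\text{agile version (\texttt{A-FTASL})},\\
2^{\lfloor\log_2t\rfloor}-1,&\text{lazy version (\texttt{L-FTASL})}.\end{cases}
\]
Thus $n_t$ is the number of measurements on which $\bm x_t$ is based.

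\section{Performance Analysis}\label{sec:analysis}
We work under the assumptions of~\cite{mm}.

\noindent\emph{Assumption 1} (\textbf{Realizability}): We have $\bm y_t=\Ph\bm u_t+\bm w_t$. The $\bm u_t$ are deterministic, are supported in one set $\Lambda$ of size $K$, and satisfy $\norm{\bm u_t}\le1$. The $\bm w_t$ are independent $\mathcal N(\bm0,\bm I_M)$ vectors.

\noindent\emph{Assumption 2} (\textbf{Algorithmic stability}): There is $\kappa>0$ such that, for every $K$-sparse $\bm u$, every $\bm e$ and every $\tau$,
\begin{equation}\label{eq:stable}
\norm{\texttt{ALG}(\Ph\bm u+\bm e,\tau)-\bm u}\le2^{-\tau}\norm{\bm u}+\kappa\norm{\bm e}.
\end{equation}

As in~\cite{mm}, where it is stated in the appendix, $\Ph$ is also assumed to have the RIP of order $2K$. In particular, $\rho<2$ and $M\ge2K$.

Define the running means $\bm z_t=\frac1t\sum_{s\le t}\bm u_s$ and $\bm\nu_t=\frac1t\sum_{s\le t}\bm w_s$, with $\bm z_0=\bm\nu_0=\bm0$. Then $\bm b_t=\Ph\bm z_t+\bm\nu_t$, and $\bm z_t$ is supported in $\Lambda$ with $\norm{\bm z_t}\le1$. Writing $\eta_t=\norm{\bm z_t-\bm z_{n_t}}$, the data enter the bound through
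\[
V=\sum_{t=1}^T\norm{\bm z_T-\bm z_t}^2,\qquad
S=\sum_{t=1}^T\norm{\bm u_t-\bm z_t}^2,\qquad
\Delta=\begin{cases}0,&\texttt{A-FTASL},\\ 2\sum_{t=1}^T\eta_t^2,&\texttt{L-FTASL}.\end{cases}
\]

\noindent\textbf{Regret Decomposition}: Let
\[
A=\frac T2\norm{\bm\nu_T}^2,\qquad
Q=\sum_{t=1}^T\bm w_t^\top\Ph(\bm z_T-\bm x_t),\qquad
P=\sum_{t=1}^T\norm{\Ph(\bm x_t-\bm z_t)}^2 .
\]
We use twice that the mean of a list of points minimizes the sum of squared distances to them. First,
\[
2\,\mathrm{OPT}\ge\sum_{t=1}^T\norm{\bm y_t-\bm b_T}^2=\sum_{t=1}^T\norm{\bm y_t-\Ph\bm z_T}^2-2A.
\]
Substituting $\bm y_t=\Ph\bm u_t+\bm w_t$ and setting $G_t=\sum_{s\le t}\norm{\Ph(\bm u_s-\bm z_t)}^2$, we get
\[
R_T\le A+Q+\frac12\sum_{t=1}^T\norm{\Ph(\bm u_t-\bm x_t)}^2-\frac{G_T}2 .
\]
Second, $G_t\ge G_{t-1}+\norm{\Ph(\bm u_t-\bm z_t)}^2$, so that $G_T\ge\sum_{t\le T}\norm{\Ph(\bm u_t-\bm z_t)}^2$. Now write $\bm u_t-\bm x_t=(\bm u_t-\bm z_t)+(\bm z_t-\bm x_t)$, expand the square, and apply Cauchy--Schwarz to the cross term. This gives
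\begin{equation}\label{eq:decomp}
R_T\le A+Q+\frac P2+\sqrt{\rho SP}.
\end{equation}

The next lemma bounds the means of $A$, $Q$ and $P$ on \emph{any} event that is not too rare. All these means are finite, since $\norm{\bm x_t}\le2+\kappa\norm{\bm\nu_{n_t}}$ by~\eqref{eq:stable}.

\begin{lem}\label{lem:means}
Let $\mathcal E$ be an event with $\mathbb P(\mathcal E)\ge\delta$, and write $\EE$ for expectation conditioned on $\mathcal E$. Then
\begin{align}
\EE A&\le b(\delta)/2,\label{eq:A}\\
\EE Q&\le\sqrt{2\ell}\,\big(\sqrt{\rho V}+\sqrt{\EE P}\big),\label{eq:Q}\\
\EE P&\le\rho a,\label{eq:P}
\end{align}
where $a=1+2\min\{M,4\}\,\kappa^2b(\delta/3)\ln T+\Delta$.
\end{lem}
The lemma is proved in the appendices. The main result follows at once.

\begin{theorem}\label{thm:main}
Under the assumptions above, for either version of \texttt{FTASL}, every $T\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
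\begin{equation}\label{eq:main}
R_T\le\frac{b(\delta)}2+\sqrt{2\rho\ell V}+\sqrt{2\rho\ell a}+\frac{\rho a}2+\rho\sqrt{aS}.
\end{equation}
\end{theorem}
\begin{proof}
Let $B$ be the right side of~\eqref{eq:main}, which is deterministic, and let $\mathcal E=\{R_T>B\}$. Suppose that $\mathbb P(\mathcal E)\ge\delta$. Apply $\EE$ to~\eqref{eq:decomp}. Since $\EE\sqrt P\le\sqrt{\EE P}$, Lemma~\ref{lem:means} gives $\EE R_T\le B$. This is impossible, because $R_T>B$ on $\mathcal E$.
\end{proof}

\noindent\textbf{Discussion}:
\begin{enumerate}
\item Theorem~1 of~\cite{mm} asserts that, with probability at least $1-\delta$,
\begin{equation}\label{eq:original}
R_T\le\frac{b(\delta/3)}2+\sqrt{2\rho\ln(3/\delta)V}+\sqrt{2\rho\ln(6/\delta)a'}+\frac{\rho a'}2+\rho\sqrt{a'S}.
\end{equation}
Here $a'=1+2M\kappa^2b(\delta/3)\ln T+\Delta'$, and $\Delta'\ge\Delta$ is obtained by continuing the sum in $\Delta$ until just before the next power of $2$. Since $a\le a'$, the bound~\eqref{eq:main} implies~\eqref{eq:original} term by term. The fourth term is printed in~\cite{mm} with ``$12M$'' in place of ``$1+2M$''. That reading follows too, since it lowers the term by at most $\rho/2<1$, while~\eqref{eq:shift} leaves more than $1$ to spare in the first term.

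\item If $\bm u_t$ is constant, then $V=S=0$ and $\Delta\le2$, so both versions have $R_T=\mathcal O(\kappa^2b(\delta/3)\ln T)$. In general $V,S\le4T$, so \texttt{A-FTASL} has $R_T=\mathcal O(\kappa\sqrt{b(\delta/3)T\ln T})$ for large $T$. These improve the rates in~\cite{mm} by factors of order $M$ and $\sqrt M$, respectively.

\item Our proof also repairs three steps of the original one. That proof applies the constant $\delta_K$ to $\bm x_t-\bm z_t$, which is only $2K$-sparse. It evaluates $\tau_n$ with a binary logarithm, although the policy uses the natural one. It also omits the drift $\bm z_t-\bm z_{t-1}$ in the agile case.

\item The RIP hypothesis cannot simply be dropped from~\eqref{eq:main} or~\eqref{eq:original}. Take $\Ph=c\bm I_2$ and $K=1$, and let $\texttt{ALG}(\bm b,\tau)$ be $1-2^{-\tau}$ times a best $1$-sparse approximation of $\bm b/c$. Then~\eqref{eq:stable} holds with $\kappa=2/c$. Run \texttt{A-FTASL} with $\bm u_1=\bm u_2=(1,0)^\top$. As $c\to\infty$, we have $R_2/c^2\to5/8$, whereas either bound divided by $c^2$ tends to $1/2$.
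\end{enumerate}

\section{Conclusion and Future Work}\label{sec:conclude}
Conditioning on failure reduces the regret analysis of \texttt{FTASL} to a single-round estimate and a harmonic sum, and it improves the dependence on $M$. The update schedule enters mainly through $\sum_t1/n_t$ and $\sum_t\eta_t^2$, which makes other schedules a natural next application. The dimension still appears in $b(\delta)$. It would be interesting to replace it by a quantity of order $K\ln N$ under a sharper stability assumption.

\appendices
\section{Proof of Lemma~\ref{lem:means}}\label{app:main}
For any integrable $Z$, Jensen's inequality and $\mathbb P(\mathcal E)\ge\delta$ give
\begin{equation}\label{eq:jensen}
\EE Z\le\ln\EE e^Z\le\ell+\ln\E e^Z .
\end{equation}

\subsection{Upper bounding $A$}
Fix $n\ge1$. The variable $X=n\norm{\bm\nu_n}^2-M$ is a centered $\chi^2_M$ variable. As in~\cite{lm}, for $0<\lambda<1/2$ the logarithmic series gives
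\begin{equation}\label{eq:mgf}
\ln\E e^{\lambda X}=-M\lambda-\frac M2\ln(1-2\lambda)\le\frac{M\lambda^2}{1-2\lambda}.
\end{equation}
Taking $Z=\lambda X$ and $1/\lambda=2+\sqrt{M/\ell}$ in~\eqref{eq:jensen}, we obtain $\EE X\le2\sqrt{M\ell}+2\ell$, that is,
\begin{equation}\label{eq:nu}
\EE\norm{\bm\nu_n}^2\le b(\delta)/n\qquad\text{for every }n\ge1.
\end{equation}
The case $n=T$ is~\eqref{eq:A}.

\subsection{Upper bounding $Q$}
The vector $\bm q_t=\Ph(\bm z_T-\bm x_t)$ is a function of $\bm w_1,\dots,\bm w_{t-1}$. For $\lambda>0$, let $Z=\lambda Q-\frac{\lambda^2}2\sum_t\norm{\bm q_t}^2$. Integrating out $\bm w_T,\dots,\bm w_1$ in turn shows that $\E e^Z=1$. Hence, by~\eqref{eq:jensen},
\[
\EE Q\le\inf_{\lambda>0}\Big(\frac\ell\lambda+\frac\lambda2\,\EE\sum_{t=1}^T\norm{\bm q_t}^2\Big)
=\Big(2\ell\,\EE\sum_{t=1}^T\norm{\bm q_t}^2\Big)^{1/2}.
\]
Since $\bm q_t=\Ph(\bm z_T-\bm z_t)+\Ph(\bm z_t-\bm x_t)$, the triangle inequality gives~\eqref{eq:Q}.

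\subsection{Upper bounding $P$}
The estimation errors are $2K$-sparse. The following deterministic fact lets us keep the constant $\rho=1+\delta_K$ for them.

\begin{lem}\label{lem:sparse}
We have $2\kappa^2\ge1$. If $\bm v$ is $2K$-sparse and $\norm{\bm v}\le c+\kappa r$, then $\norm{\Ph\bm v}^2\le2\rho\kappa^2(r^2+2c^2)$.
\end{lem}
\begin{proof}
We first recall why stability forces a lower isometry bound (cf.~\cite{ddek}). For $K$-sparse $\bm p,\bm q$, apply~\eqref{eq:stable} to both forms of the input $\Ph\bm p=\Ph\bm q+\Ph(\bm p-\bm q)$ and let $\tau\to\infty$. This gives $\norm{\bm p-\bm q}\le\kappa\norm{\Ph(\bm p-\bm q)}$. With $\bm q=\bm0$, we get $1\le\rho\kappa^2\le2\kappa^2$.

Now write $\bm v=\bm p+\bm q\ne\bm0$, with $\bm p,\bm q$ $K$-sparse and disjointly supported, and put $\sigma=\norm{\Ph\bm v}/\norm{\bm v}\le\sqrt2$. By the parallelogram law,
\[
(\sigma^2+\kappa^{-2})\norm{\bm v}^2\le\norm{\Ph(\bm p+\bm q)}^2+\norm{\Ph(\bm p-\bm q)}^2\le2\rho\norm{\bm v}^2 .
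\]
By Cauchy--Schwarz, $\norm{\Ph\bm v}^2\le(\sigma c+\sigma\kappa r)^2\le(1+\sigma^2\kappa^2)(\sigma^2c^2+r^2)\le2\rho\kappa^2(2c^2+r^2)$.
\end{proof}

Let $p_t=\norm{\Ph(\bm x_t-\bm z_t)}^2$. By~\eqref{eq:stable}, $\bm x_1=\bm0$, so $p_1\le\rho\eta_1^2\le\rho$. For $t\ge2$ and $n=n_t$, \eqref{eq:stable} gives $\norm{\bm x_t-\bm z_n}\le2^{-\tau_n}+\kappa\norm{\bm\nu_n}$. Lemma~\ref{lem:sparse} then yields
\begin{equation}\label{eq:round}
p_t\le2\rho\eta_t^2+2\norm{\Ph(\bm x_t-\bm z_n)}^2\le2\rho\eta_t^2+4\rho\kappa^2\big(\norm{\bm\nu_n}^2+2\cdot4^{-\tau_n}\big).
\end{equation}
Here $2\cdot4^{-\tau_n}\le1/n$, because $n\le e^{\tau_n}-1$ and $e^\tau-1\le4^\tau/2$ for all integers $\tau\ge1$. For \texttt{L-FTASL}, the terms $2\rho\eta_t^2$ add up to at most $\rho\Delta$. For \texttt{A-FTASL}, $\eta_t=\norm{\bm u_t-\bm z_{t-1}}/t\le2/(n+1)\le1/\sqrt n$, so that $2\rho\eta_t^2\le4\rho\kappa^2/n$. In both cases,~\eqref{eq:nu} gives
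\[
\EE P\le\rho(1+\Delta)+4\rho\kappa^2\big(b(\delta)+2\big)\sum_{t=2}^T\frac1{n_t}.
\]
The rounds that share a value $n_t=n$ form a \emph{block} $\{n+1,\dots,n+j\}$ with $j\le2n$. As $x\le2\ln(1+x)$ on $[0,2]$, this block contributes $j/n\le2\ln(n+j)-2\ln n$ to the sum. Telescoping gives $\sum_{t=2}^T1/n_t\le2\ln T$. By~\eqref{eq:shift},
\begin{equation}\label{eq:eight}
\EE P\le\rho\big(1+8\kappa^2b(\delta/3)\ln T+\Delta\big).
\end{equation}
This holds for every $M$, and it is~\eqref{eq:P} when $M\ge4$.

\section{The Constant for $M\in\{2,3\}$}\label{app:small}
It remains only to lower the $8$ in~\eqref{eq:eight} to $2M$ when $M\in\{2,3\}$. Here $K=1$, since $M\ge2K$, and we may assume $T\ge2$.

\subsection{The agile version}
Let $n=t-1\ge1$ and $c=2^{-\tau_n}+2/(n+1)$. Then $c\sqrt n\le3/2$: its two summands are at most $1/2$ and $1$ for $n\le4$, and at most $1/\sqrt2$ and $3/4$ for $n\ge5$. Since $\norm{\bm x_t-\bm z_t}\le c+\kappa\norm{\bm\nu_n}$, Lemma~\ref{lem:sparse} and~\eqref{eq:nu} give
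\[
\EE p_t\le\frac{2\rho\kappa^2}n\Big(b(\delta)+\frac92\Big)\le\frac{8\rho\kappa^2b(\delta/3)}{3n}.
\]
The last step uses~\eqref{eq:shift} and $b(\delta/3)>7$. As $\sum_{n<T}1/n\le\log_2T\le\frac32\ln T$, we obtain $\EE P\le\rho(1+4\kappa^2b(\delta/3)\ln T)$, which suffices.

\subsection{The lazy version}
We first sharpen~\eqref{eq:round} for $t\in\{2,3\}$. Put $r=\kappa\norm{\bm\nu_1}$. We have $\eta_1=\norm{\bm z_1}\le1$, $\eta_t\le4/3$ and $\norm{\bm x_t-\bm z_1}\le\eta_1/2+r$. If $\bm x_t$ is supported in $\Lambda$, then
\[
p_t/\rho\le(\eta_t+\eta_1/2+r)^2\le2\eta_t^2+\eta_1^2/2+2r^2+3 .
\]
Otherwise $\bm x_t\perp\bm z_1$, so $\frac{\sqrt3}2\norm{\bm x_t}+\frac12\eta_1\le\norm{\bm x_t-\bm z_1}$ by Cauchy--Schwarz. Hence $\norm{\bm x_t}\le2r/\sqrt3$, and the same bound holds:
\[
p_t/\rho\le(\norm{\bm x_t}+1)^2\le\tfrac32\norm{\bm x_t}^2+3\le2r^2+3 .
\]

For $t\ge4$, we have $n=n_t=2^k-1$ with $k\ge2$, and $2\tau_n=2\lceil k\ln2\rceil\ge k+2$. Indeed, equality holds for $k=2$, and $2k\ln2>k+1$ for $k\ge3$. So $2\cdot4^{-\tau_n}\le1/(2n)$ in~\eqref{eq:round}.

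Set $(\omega_t,c_t)=(\frac12,\frac54)$ for $t\in\{2,3\}$ and $(\omega_t,c_t)=(1,\frac1{2n_t})$ for $t\ge4$. Adding the bounds above to $p_1\le\rho\eta_1^2$ and using $3\le\frac12+5\kappa^2$, we get
\begin{equation}\label{eq:lazy}
P\le\rho(1+\Delta)+4\rho\kappa^2(W+C),\qquad W=\sum_{t=2}^T\omega_t\norm{\bm\nu_{n_t}}^2,\quad C=\sum_{t=2}^Tc_t .
\end{equation}

The $M$ coordinates of the sequence $(\sqrt{\omega_t}\,\bm\nu_{n_t})_{t=2}^T$ are independent centered Gaussian vectors with covariance $\Sigma_{st}=\sqrt{\omega_s\omega_t}/\max\{n_s,n_t\}$. Let $\mu_i$ be the eigenvalues of $\Sigma$, and let $F^2=\sum_i\mu_i^2=\sum_{s,t}\Sigma_{st}^2$. Then $X=(W-M\Tr\Sigma)/F$ has the law of $\sum_i(\mu_i/F)X_i$, where the $X_i$ are independent centered $\chi_M^2$ variables. The weights lie in $[0,1]$ and their squares sum to $1$, so $X$ also obeys the upper bound in~\eqref{eq:mgf}. As before,~\eqref{eq:jensen} gives
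\begin{equation}\label{eq:W}
\EE W\le M\Tr\Sigma+F\,\big(b(\delta)-M\big).
\end{equation}

We claim that
\begin{equation}\label{eq:sums}
2\Tr\Sigma+C\le(2+2\ln3)\ln T,\qquad F^2\le\ln^2T .
\end{equation}
For $T=2$ the left sides are $9/4$ and $1/4$, and for $T=3$ they are $9/2$ and $1$, so both inequalities hold. Consider a later block $\{n+1,\dots,n+j\}$, where $n\ge3$ and $j\le n+1$.
\begin{itemize}
\item It adds $5j/(2n)$ to $2\Tr\Sigma+C$. This is at most $4\ln(1+j/n)$, because $j/n\le4/3$. The first inequality follows by telescoping.
\item It adds $j(j+2n-4)/n^2$ to $F^2$, because the earlier weights $\omega_t$ sum to $n-2$. This is convex in $j$, while $\ln^2T$ is concave for $T\ge3$, so it is enough to check complete blocks. At $T=7$, $F^2=11/3<\ln^27$. Each further complete block adds $3(1-n^{-2})<3$ to $F^2$, and at least $\ln2\cdot\ln(2n^2)\ge\ln2\cdot\ln98>3$ to $\ln^2T$.
\end{itemize}
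Finally, since $M\ge2$, the bounds~\eqref{eq:W},~\eqref{eq:sums} and~\eqref{eq:shift} give
\[
\EE W+C\le\frac M2\big(2+2\ln3+b(\delta)-M\big)\ln T\le\frac M2\,b(\delta/3)\ln T .
\]
Substituting this in~\eqref{eq:lazy} proves~\eqref{eq:P}.

\end{document}
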